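# A Short Proof That Relative Distances Recover Density

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the following question: why does the number of short random pairs that cover a point $x$ reveal the density $p(x)$? Ukkonen, Derakhshan, and Heikinheimo showed that the square root of the covering probability, suitably normalised, tends to $p(x)$ in every dimension. We prove this in one paragraph, by observing that the normalised probability is an average of $p(u)p(v)$ over points $u$ and $v$ near $x$. The proof needs no case analysis, conditioning, rescaling, or convergence theorem for integrals. We also compute the normalisation, bound the estimation error, and show that the limit holds almost everywhere for an arbitrary density.

## Introduction

A person shown three photographs can often point to the one that does not belong, even when unable to attach numbers to their similarities. Heikinheimo and Ukkonen (2013) used such answers to find a central item of a collection. Ukkonen, Derakhshan, and Heikinheimo (2015), henceforth UDH, used them for *density estimation*. Their estimator TDE2 takes a sample of short pairs $(u,v)$, counts those for which $x$ is not the outlier of $\{x,u,v\}$, and returns the square root of the count.

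The main theorem of UDH, their Proposition 3, says that the square root is the right transformation *whatever the dimension of the data*. Its proof fixes the length of a pair, distinguishes two ways of covering $x$, integrates over circles and arcs, and finally integrates over the length. It is written for the plane, with the extension to other dimensions indicated. The line has a separate proof, in their Proposition 2.

The closest other work concerns *local depth*, a notion due to Agostinelli and Romanazzi (2011). Francisci et al. (2023, Theorem 2.1(i)) consider a kernel of $k$ sample points that has bounded support and satisfies four further conditions. They show that when it is shrunk around a continuity point $x$ of $p$, its normalised expectation tends to $p(x)^k$. Their examples include the indicator of a set of short pairs, for local lens depth. The theorem of UDH follows by choosing a slightly different set. This rescaling approach, which for $k=1$ is classical (Parzen 1962), gives the simplest earlier route that we know of.

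We borrow from both sources. Bounding $p$ by its extremes near $x$ is the idea of UDH. Treating the admissible pairs as one set, whose volume supplies the normalisation, appears in Francisci et al. Our observation is that these two ideas together make the other steps of either route unnecessary. No result of either paper is used in our proofs.

### Our contributions

1. We give a one-paragraph proof of the theorem of UDH in all dimensions. It yields a stronger statement, namely an inequality valid for every length threshold (Proposition 1).
2. We add three short supplements, none of which the main proof needs: the value of the normalisation, an extension to discontinuous densities, and a finite-sample error bound.

## High-level overview of the proof

Think of a pair of points in $\mathbb{R}^m$ as *one point* of $\mathbb{R}^{2m}$, drawn from the density $p(u)p(v)$. The short pairs that cover $x$ form a region of this space. The probability of a region divided by its volume is the average density on it. Both ends of a short covering pair are near $x$, so this average is near $p(x)^2$. The shape of the region, and the way its volume varies with the threshold, play no part.

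## TDE2: The covering probability as an average

### Definitions

Let $p$ be a probability density on $\mathbb{R}^m$, let $d$ be the Euclidean distance, and let $B(x,r)$ be the closed ball with centre $x$ and radius $r$. The pair $(u,v)$ *covers* $x$ if $\min(d(x,u),d(x,v))\le d(u,v)$. It is *short* if $d(u,v)\le\delta$, where $\delta>0$ is the threshold that UDH call $\delta_{\max}$. The short covering pairs form the closed set

$$Z(x,\delta)=\{(u,v)\in\mathbb{R}^{2m}:\ \min(d(x,u),d(x,v))\le d(u,v)\le\delta\}. \tag{1}$$

For $u$ and $v$ drawn independently from $p$, the *covering probability* is

$$q(x,\delta)=\Pr[(u,v)\in Z(x,\delta)]=\int_{Z(x,\delta)}p(u)p(v)\,du\,dv. \tag{2}$$

We normalise it by $C(\delta)=\operatorname{vol}Z(0,\delta)$, which depends on neither $p$ nor $x$.

### The result in any dimension

**Proposition 1.** *For every $\delta>0$ we have $0<C(\delta)<\infty$, and for every density $p$ and point $x$,*

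$$\inf_{B(x,2\delta)}p\ \le\ \sqrt{\frac{q(x,\delta)}{C(\delta)}}\ \le\ \sup_{B(x,2\delta)}p. \tag{3}$$

*In particular, if $p$ is continuous at $x$, then*

$$\lim_{\delta\to0}\sqrt{\frac{q(x,\delta)}{C(\delta)}}=p(x). \tag{4}$$

All proofs are given in the Appendix.

Equation 4 is Proposition 3 of UDH. They leave continuity at $x$ implicit, and use it when they let the local maximum and minimum of $p$ tend to $p(x)$. We show below that this hypothesis can be weakened but not dropped.

### Comparison with the earlier arguments

Compared with the proof of UDH, the decomposition by length, the two covering events and the surface integrals all disappear, and no dimension is treated separately.

The rescaling route, stripped of its generality, has four steps:

1. Check that $Z(0,1)$ is bounded and has positive volume.
2. Identify $Z(x,\delta)$ as a translated and dilated copy of it.
3. Change variables, with Jacobian $\delta^{2m}$.
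4. Pass to the limit in the integral of $p(x+\delta a)p(x+\delta b)$ over $Z(0,1)$.

Our proof keeps the first check and the translation. It replaces the rest with the fact that an average lies between the bounds of what is averaged. The rescaling route is already short, so the saving in length is modest, but our argument also uses less structure. For example, it applies to the geodesic distance and surface measure on a sphere, which has no dilations. One only replaces translation by rotation.

### The normalisation and one-dimensional data

Let $V(m)$ be the volume of the unit ball in $\mathbb{R}^m$. Let $W(m)$ be the volume of the union of two unit balls whose centres are at distance 1.

**Proposition 2.** *We have $C(\delta)=\tfrac12V(m)W(m)\,\delta^{2m}$.*

On the line, $V(1)=2$ and $W(1)=3$, so $C(\delta)=3\delta^2$. Equation 4 then becomes Proposition 2 of UDH, including its constant.

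### Generalisation to discontinuous densities

Equation 4 can fail at a jump. Let $p$ be the indicator of $[0,1]$, let $x=0$, and let $\delta\le1/2$. A pair in $[0,1]$ of length $r$ covers $0$ exactly when its left end lies in $[0,r]$. Hence $q(0,\delta)=2\int_0^\delta r\,dr=\delta^2$, and the limit is $1/\sqrt3$. No other normalisation helps, because the interior points force $C(\delta)\sim3\delta^2$.

Such failures are confined to a null set. Recall that $x$ is a *Lebesgue point* of $p$ if the average of $|p-p(x)|$ over $B(x,r)$ tends to $0$ as $r\to0$. For a locally integrable function, almost every point is a Lebesgue point (Folland 1999, Theorem 3.20).

**Proposition 3.** *For every density $p$, Equation 4 holds at each Lebesgue point of $p$, and hence almost everywhere.*

### Bias and variance of the estimator

Draw $l$ independent pairs, each consisting of two independent points from $p$. Let $S$ be the number of them that are short and cover $x$. The normalised TDE2 estimate is $\hat p(x)=\sqrt{S/(l\,C(\delta))}$. The following is a quantitative form of Corollary 1 of UDH, valid in every dimension.

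**Corollary 1.** *For every density $p$, point $x$, $\delta>0$ and $l\ge1$,*

$$\sqrt{\mathrm{E}\big[(\hat p(x)-p(x))^2\big]}\ \le\ \sup_{y\in B(x,2\delta)}|p(y)-p(x)|+\frac{1}{\sqrt{l\,C(\delta)}}. \tag{5}$$

The estimate is therefore consistent at continuity points when $\delta\to0$ and $l\delta^{2m}\to\infty$. If $p$ is $L$-Lipschitz, the first term is at most $2L\delta$ in any dimension.

## Conclusions

The normalised covering probability is a local average of $p(u)p(v)$, and this fact alone proves the theorem of UDH. It also explains why TDE2 takes a square root in every dimension: the exponent counts the points in a pair.

Our error bound concerns independent pairs and a fixed threshold. In practice the pairs are taken from one finite data set, and the threshold is an empirical percentile of their lengths. We have not treated that setting here.

## Appendix

Throughout, $Z=Z(x,\delta)$ and $B=B(x,2\delta)$.

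### Proof of Proposition 1

*Proof.* The set $Z$ is a translate of $Z(0,\delta)$, so its volume is $C(\delta)$. A pair in $Z$ has one end within $\delta$ of $x$ and the other within $\delta$ of that end, so $Z\subseteq B\times B$. Also, $Z$ contains the open set $\{(u,v):d(x,u)<d(u,v)<\delta\}$, which is nonempty (take $u=x$ and $d(x,v)=\delta/2$). Thus $0<C(\delta)<\infty$, and

$$\frac{q(x,\delta)}{C(\delta)}=\frac{1}{\operatorname{vol}Z}\int_Zp(u)p(v)\,du\,dv$$

is an average of numbers between $(\inf_Bp)^2$ and $(\sup_Bp)^2$. Taking square roots gives Equation 3. If $p$ is continuous at $x$, both bounds there tend to $p(x)$ as $\delta\to0$. □

### Proof of Proposition 2

*Proof.* Write $v=u+w$, a substitution that preserves volume. For fixed $w$ with $\|w\|\le\delta$, the pair $(u,u+w)$ lies in $Z(0,\delta)$ exactly when $u\in B(0,\|w\|)\cup B(-w,\|w\|)$. This union has volume $W(m)\|w\|^m$. By Fubini's theorem and polar coordinates,

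$$C(\delta)=W(m)\int_{\|w\|\le\delta}\|w\|^m\,dw=W(m)\int_0^\delta r^m\,mV(m)r^{m-1}\,dr=\tfrac12V(m)W(m)\,\delta^{2m}.\qquad\square$$

### Proof of Proposition 3

*Proof.* We use the standard device of enlarging the domain of integration to a set of comparable volume (compare Folland 1999, Theorem 3.21). Put $c=p(x)$ and $g=|p-c|$, and let $\varepsilon$ be the average of $g$ over $B$. Then

$$|p(u)p(v)-c^2|\le c\,g(u)+c\,g(v)+g(u)g(v).$$

Integrate the left side over $Z$ and the right side over the larger set $B\times B$, and divide by $C(\delta)$. This gives

$$\left|\frac{q(x,\delta)}{C(\delta)}-c^2\right|\le\frac{(\operatorname{vol}B)^2}{C(\delta)}\,(2c\varepsilon+\varepsilon^2).$$

By Proposition 2, the fraction on the right equals $2^{2m+1}V(m)/W(m)$ for every $\delta$. At a Lebesgue point $\varepsilon\to0$ as $\delta\to0$, and Equation 4 follows. □

### Proof of Corollary 1

*Proof.* Write $q=q(x,\delta)$, so that $S$ is binomial with parameters $l$ and $q$. We use the familiar fact that a square root stabilises the variance of a count. If $q>0$, then $|\sqrt{S/l}-\sqrt q|\le|S/l-q|/\sqrt q$, and so

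$$\mathrm{E}\big[(\sqrt{S/l}-\sqrt q)^2\big]\le\frac{\operatorname{Var}(S/l)}{q}=\frac{1-q}{l}\le\frac1l.$$

If $q=0$, then $S=0$ almost surely and the expectation is zero. In both cases $\hat p(x)$ is within $1/\sqrt{l\,C(\delta)}$ of $\sqrt{q/C(\delta)}$ in the $L^2$ norm. By Equation 3, the latter number is within $\sup_B|p-p(x)|$ of $p(x)$. The triangle inequality in $L^2$ gives Equation 5. □
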